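# Hybrid global and local optimization with Voronoi trust regions: stationary limit points without a grid

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Alimo, Beyhaghi and Bewley combined global exploration with local steps that minimize a model over the Voronoi cell of the best datapoint. For twice differentiable objectives on a box, with evaluations rounded to a successively refined grid, they obtained the KKT conditions at limit points of the mesh refinement subsequence. This paper shows that the grid can be removed. We keep their switching test and their local subproblem, solved exactly, and make every second exploration step a farthest-point step. For any compact feasible set, any Lipschitz objective, and any models that are uniformly accurate to first order, an achievable target value is met in the limit, and every limit point of the whole sequence of best points is stationary. No radius or sufficient decrease test is used. For $C^2$ objectives and exact Hessians, interior limit points also satisfy the second-order necessary conditions. If, in addition, the domain is a box, all KKT points are nondegenerate, and the target exceeds the global minimum, then the scheme stops at, or converges superlinearly to, a strict local minimizer that meets the target. Evaluation bounds are given under quantitative accuracy assumptions.**

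## I. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in B, \tag{1}$$

where $B\subset\mathbb R^n$ is compact and $f$ is costly to evaluate and possibly nonconvex. Let $f^*$ denote the minimum. A target value $f_0$ is given, and the aim is to find a local minimizer at which $f\le f_0$. Methods for (1) draw on two kinds of steps: *local* steps, which minimize a model near the best known point, and *global* steps, which sample poorly explored regions.

Local steps need a safeguard. Classical trust-region methods adjust a radius and accept a step only if it gives sufficient decrease [2], and the same approach works in metric spaces [3]. If any decrease is accepted, limit points can be nonstationary, both for trust regions ([4]; see also [5]) and for pattern search on a lattice [6]. For general first-order accurate models, Drusvyatskiy, Ioffe and Lewis [7] prove that limit points are stationary if each model is minimized over the whole domain and the steps tend to zero. The latter condition has to be enforced separately.

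Global steps are often chosen with a surrogate, as in Δ-DOGS [8], and several hybrids pair them with a local method. TREGO [9] uses a radius and a sufficient decrease test, and its stationarity analysis concerns refining subsequences. LAGO [10] couples Bayesian optimization with a gradient-based trust region. The closest work is that of Alimo, Beyhaghi and Bewley [1], who use the Voronoi cell of the best datapoint as the trust region and introduce a Cartesian grid to secure convergence.

This paper shows that the Voronoi cell is a sufficient safeguard by itself. For a grid-free version of the scheme of [1], with a farthest-point rule added to the exploration, we obtain the following.

- Stationarity holds at all limit points, on any compact set, for Lipschitz objectives and uniformly first-order accurate models (Theorem 2). Nothing is assumed about the surrogate.
- For $C^2$ objectives and exact Hessians, saddle points with negative curvature cannot be interior limit points. On a box with nondegenerate KKT points and $f_0>f^*$, the scheme finds a strict local minimizer, superlinearly or in finitely many steps (Theorem 3 and Corollary 1).
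- If $f_0\ge f^*$ and both model and surrogate have quadratically bounded errors, the value $f_0+\varepsilon$ is reached in $O(\varepsilon^{-n/2})$ evaluations, without knowledge of the error constant (Theorem 1).

We know of no earlier theorem with the conclusion of Theorem 2 for a method that accepts any decrease and has no radius, step-size control or lattice. The difficulty is that a Voronoi cell can be arbitrarily small at a boundary point that is far from stationary. Hence neither the usual Cauchy decrease argument nor the result of [7] applies.

Section II recalls the scheme of [1], and Section III presents the grid-free version. Section IV contains the analysis. Section V gives three examples, and Section VI concludes.

## II. A brief review of the grid-based scheme

At iteration $k$, let $S_k\subset B$ be the finite set of *datapoints* at which $f$ has been evaluated. Let $z_k$, the *incumbent*, be a point of $S_k$ of least value. Norms are Euclidean.

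*Definition 1:* The *Voronoi cell* of the incumbent is

$$V_k=\{x\in B:\ \|x-z_k\|\le\|x-w\|\ \text{ for all } w\in S_k\}.$$

Given a local model $q_k$ of $f$, the local candidate and its predicted decrease are

$$x_k\in\operatorname*{argmin}_{x\in V_k}q_k(x),\qquad D_k=f(z_k)-q_k(x_k). \tag{2}$$

In [1], $B$ is a box and $q_k$ is quadratic. For a fixed $\eta\in(0,1]$, the candidate $x_k$ is used if

$$D_k>\eta\,(f(z_k)-f_0), \tag{3}$$

and otherwise a candidate is supplied by Δ-DOGS. The candidate is rounded to the current grid. If the rounded point is already a datapoint, the grid is refined.

The analysis of [1] assumes uniform first- and second-derivative bounds on $f$, the interpolants and the models. Its Theorem 1 gives $\lim f(z_k)\le f_0$ when infinitely many mesh refinements satisfy (3). Its Theorem 2 states that limit points of the incumbents at mesh refinement iterations are KKT points. The proof of the latter uses the geometry of the grid and the orthogonality of the faces of the box.

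## III. Removing the grid

**Algorithm 1** Grid-free hybrid scheme.

0. Choose a finite nonempty set $S_0\subset B$ and a best point $z_0\in S_0$. Set $k=0$.
1. Solve (2). If $D_k=0$ and $f(z_k)\le f_0$, stop.
2. If (3) holds, take the *local step* $y_k=x_k$.
3. Otherwise take an *exploration step*. On the first, third, fifth, … such step, choose $y_k\in B\setminus S_k$ by any rule, for instance a surrogate search. On the others, let $y_k$ maximize $\operatorname{dist}(\cdot,S_k)$ over $B$.
4. Evaluate $f(y_k)$ and set $S_{k+1}=S_k\cup\{y_k\}$. If $f(y_k)<f(z_k)$, the step *succeeds* and $z_{k+1}=y_k$. Otherwise it *fails* and $z_{k+1}=z_k$. Increment $k$ and return to step 1.

Mixing space-filling steps into a surrogate search is a standard device; see, e.g., [11]. Problem (2) is assumed to be solved exactly. It is a convex quadratic program when $B$ is a polytope and $q_k$ is a convex quadratic, but it can be hard in general.

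Throughout, we write

$$r_k=\operatorname{dist}(y_k,S_k).$$

At a local step we have $D_k>0$ and $r_k=\|x_k-z_k\|>0$. Exploration steps occur only while $f(z_k)>f_0$.

*Definition 2* (cf. [7])*:* The *slope* of $f$ at $x\in B$ is

$$|\nabla f|(x)=\limsup_{v\to x,\ v\in B\setminus\{x\}}\frac{\max\{f(x)-f(v),0\}}{\|x-v\|},$$

taken to be $0$ at isolated points. A point is *stationary* if it is the limit of a sequence in $B$, possibly constant, along which the slope tends to $0$.

By [7, eq. (2.2)], this means that zero is a limiting subgradient of $f$ plus the indicator function of $B$. For $f\in C^1$, it says that $-\nabla f$ lies in the limiting normal cone of $B$. This is the KKT condition on a box, and on any set given by $C^1$ constraints that satisfy the Mangasarian–Fromovitz qualification [12, Ch. 6].

## IV. Analysis

We say that the models are *accurate to order* $\nu$ if there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\to0$, such that

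$$|q_k(x)-f(x)|\le\omega(\|x-z_k\|)\,\|x-z_k\|^\nu\quad\text{for all }k\text{ and all }x\in B. \tag{4}$$

The following assumptions hold throughout.

*Assumption 1:* $B$ is compact and infinite, and $f$ is Lipschitz on $B$ with constant $L$.

*Assumption 2:* The models are continuous and accurate to order $1$.

Both conditions on $f$ and $q_k$ hold if $f$ is $C^1$ near $B$ and

$$q_k(x)=f(z_k)+\nabla f(z_k)^T(x-z_k)+\tfrac12(x-z_k)^TH_k(x-z_k) \tag{5}$$

with bounded matrices $H_k$. This includes the setting of [1]. They also hold for nonsmooth objectives $f=h\circ G$, with $h$ Lipschitz and $G\in C^1$, when $q_k$ is obtained by linearizing $G$ at $z_k$.

*Lemma 1:* If Algorithm 1 does not stop, then $r_k\to0$. Moreover, $D_k\to0$ along the local steps.

*Proof:* For any $\delta>0$, the points $y_k$ with $r_k\ge\delta$ are pairwise at least $\delta$ apart, so compactness allows only finitely many. At a local step, (4) gives

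$$D_k\le f(z_k)-f(z_{k+1})+\omega(r_k)r_k,$$

and $f(z_k)$ converges. ■

### A. Target achievability

Let $P(X,r)$ be the largest size of a subset of $X$ whose points are pairwise at least $r$ apart. Write $E_k=f(z_k)-f_0$.

*Theorem 1:* (i) Either Algorithm 1 stops with $f(z_k)\le f_0$, or $\lim f(z_k)\le\max\{f_0,f^*\}$. If there are infinitely many exploration steps, then $\lim f(z_k)=f^*$, and this cannot happen when $f_0>f^*$.

(ii) Suppose that $f_0\ge f^*$. Suppose also that, for some $K,\beta>0$, the models and some lower semicontinuous surrogates $p_k$ satisfy

$$|q_k(x)-f(x)|\le K\|x-z_k\|^\beta,\qquad |p_k(x)-f(x)|\le K\operatorname{dist}(x,S_k)^\beta$$

on $B$. Let the odd-numbered exploration steps minimize

$$s_k(x)=\frac{p_k(x)-f_0}{\operatorname{dist}(x,S_k)^\beta}\quad\text{over } B\setminus S_k.$$

Then, for $0<\varepsilon<E_0$, the number of iterations with $f(z_{k+1})>f_0+\varepsilon$ is at most

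$$\frac2\eta\ln\frac{E_0}{\varepsilon}+2\sum_{i\ge0}P\Big(B_i,\ (2^i\varepsilon/\kappa)^{1/\beta}\Big), \tag{6}$$

where $\kappa=(1+2/\eta)K$ and $B_i=\{x\in B: 2^i\varepsilon<f(x)-f_0\le2^{i+1}\varepsilon\}$.

*Proof:* (i) At a farthest-point step, $f(z_k)\le f^*+Lr_k$. If there are infinitely many such steps, Lemma 1 gives $f(z_k)\to f^*$. When $f_0>f^*$ this would end the exploration, a contradiction. If instead all late steps are local, then $\eta E_k<D_k\to0$.

(ii) The minimum of $s_k$ exists, because $s_k$ is lower semicontinuous and tends to $+\infty$ near $S_k$. The iterations being counted form an initial segment of the run, and each has $f(y_k)-f_0>\varepsilon$.

Consider first a local step with $Kr_k^\beta\le D_k/2$. It reduces $f$ by at least $D_k/2$, so $E_{k+1}\le(1-\eta/2)E_k$. At most $(2/\eta)\ln(E_0/\varepsilon)$ counted steps are of this kind.

Any other local step has $Kr_k^\beta>D_k/2>\eta E_k/2$, and therefore

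$$f(y_k)-f_0\le E_k-D_k+Kr_k^\beta\le\kappa r_k^\beta .$$

At an odd-numbered exploration step, a global minimizer $x^*$ lies outside $S_k$ and satisfies $s_k(x^*)\le K$. Hence $s_k(y_k)\le K$, and

$$f(y_k)-f_0\le2Kr_k^\beta\le\kappa r_k^\beta .$$

In the last two cases, $y_k\in B_i$ implies $r_k\ge(2^i\varepsilon/\kappa)^{1/\beta}$. The number of these steps is thus at most the sum in (6). Finally, each farthest-point step is preceded by its own odd-numbered exploration step. ■

*Remark 1:* Packing sums like (6) are familiar from Lipschitz and optimistic optimization [13], [14]. What is added here is that the local steps admitted by (3) obey the same bound.

The bound is $O(\varepsilon^{-n/\beta})$. An interpolant with uniformly Lipschitz error, as assumed in [1], gives $\beta=1$. If $\nabla f$ is Lipschitz near $B$ and the $H_k$ are bounded, one obtains $\beta=2$ by taking for $p_k(x)$ the least of the linearizations of $f$ at the datapoints nearest to $x$. This choice requires gradients at all datapoints. It gives the order $\varepsilon^{-n/2}$, which is optimal on a box [15].

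### B. Stationarity of all limit points

The next lemma is the core of the paper. A point $v$ that is much better than the incumbent can be excluded from the cell only by a datapoint $w$ that is closer to $v$. If $w$ was once the incumbent, then $v$ was available at that time and was passed over. Otherwise $w$ came from a failed step. Both events require a step long enough for the model to be inaccurate, and we show that no such step took place nearby.

*Lemma 2:* Suppose that Algorithm 1 does not stop, that all steps $k\ge k_0$ are local, and that the models are accurate to order $\nu\in\{1,2\}$. Let $z^*$ be a limit point of $(z_k)$. Then there are no constants $c,C,\rho>0$ such that both of the following hold for every $k\ge k_0$ with $\|z_k-z^*\|\le\rho$.

(a) For each $t\in(0,\rho]$ there is $v\in B$ with $\|v-z_k\|\le t$ and $f(v)\le f(z_k)-ct^\nu$.

(b) $|f(w)-f(z_k)|\le C(r_k+\|w-z_k\|)^\nu$ for all $w\in S_{k+1}$ with $\|w-z^*\|\le\rho$.

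*Proof:* Suppose that such constants exist. Set $a=c/2^{\nu+1}$ and $C_1=2^\nu C+a$, and choose $T\ge1$ with $cT^\nu/2>C_1$. Define

$$C_2=C(1+2T)^\nu,\qquad C_3=\frac{2^\nu(C_1+C_2)}a,\qquad R=C_3+2T,\qquad \theta=\frac{a}{2(2R)^\nu}.$$

Note that $\theta\le a/2\le c/2$. Decrease $\rho$ so that $\omega(\rho)\le\theta$. Then increase $k_0$ so that $r_k\le\rho$ for all $k\ge k_0$. Conditions (a) and (b) are preserved, and

$$|q_k(x)-f(x)|\le\theta\|x-z_k\|^\nu\quad\text{whenever }\|x-z_k\|\le\rho. \tag{7}$$

In particular, every failed step $k\ge k_0$ satisfies

$$D_k\le f(x_k)-q_k(x_k)\le\theta r_k^\nu. \tag{8}$$

*Step 1: failed steps stay away from the incumbent.* Let $k\ge k_0$, $\|z_k-z^*\|\le\rho$ and $0<\sigma\le\rho$. Suppose that all other points of $S_k$ are at distance at least $\sigma$ from $z_k$. The point given by (a) for $t=\sigma/2$ then lies in $V_k$, so (7) yields

$$D_k\ge(c-\theta)(\sigma/2)^\nu\ge a\sigma^\nu .$$

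If the step fails, (8) gives $r_k\ge\sigma$. The supposition therefore persists for as long as the incumbent is unchanged.

Since $r_k\to0$, it follows that the incumbent is not eventually constant. Hence $f(z^*)$ is smaller than the value at every datapoint, and $z^*\notin S_{k_0}$. Let $U$ be a closed ball about $z^*$, of radius $\rho'\in(0,\rho]$, that misses $S_{k_0}$.

Each datapoint $u\in U$ equals $x_i$ for exactly one $i\ge k_0$, and we write $\sigma(u)=r_i$. If $u$ ever becomes the incumbent, it does so at iteration $i+1$, when its distance to the other datapoints is $\sigma(u)$. Consequently,

$$D_k\ge a\,\sigma(z_k)^\nu\quad\text{whenever }z_k\in U. \tag{9}$$

*Step 2: choice of a scale.* We use a point-selection argument of the kind common in blow-up analysis; compare the doubling lemma of [16]. By Lemma 1, there is $j_0\ge k_0$ with

$$\|z_{j_0}-z^*\|+(3R+2)r_{j_0}\le\rho'.$$

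Start with $j=j_0$. As long as there is an index $i$ with

$$k_0\le i<j,\qquad \|x_i-z_j\|\le Rr_j,\qquad r_i<r_j/2,$$

replace $j$ by $i$. The process ends because $j$ decreases. Each replacement moves $z_j$ by at most $(R+1)r_j$ and at least halves $r_j$. The total displacement is thus at most $2(R+1)r_{j_0}$.

Fix the final $j$, put $t=r_j$, and let $N$ be the closed ball of radius $Rt$ about $z_j$. Then $N\subset U$, $Rt\le\rho$, and

$$\sigma(u)\ge t/2\quad\text{for all }u\in S_j\cap N. \tag{10}$$

Applying (b) and (7) to $x_j\in N$ gives

$$D_j\le C(2t)^\nu+\theta t^\nu\le C_1t^\nu. \tag{11}$$

*Step 3: earlier incumbents of similar value are close.* We claim that

$$i\le j\ \text{ and }\ f(z_i)\le f(z_j)+C_2t^\nu\quad\Longrightarrow\quad\|z_i-z_j\|\le C_3t. \tag{12}$$

List the distinct incumbents backwards in time as $u_0=z_j,u_1,u_2,\dots$, so that their values increase. Suppose that $u_0,\dots,u_m\in N$ and $f(u_m)\le f(z_j)+C_2t^\nu$. Each of these points came from a successful local step. Hence $u_{m+1}$ exists, and

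$$\sigma_l:=\sigma(u_l)=\|u_l-u_{l+1}\|\quad(0\le l\le m).$$

By (9), $a\sigma_0^\nu\le D_j$. For $1\le l\le m$, apply (9) and (7) to the step from $u_l$ to $u_{l-1}$:

$$a\sigma_l^\nu\le f(u_l)-f(u_{l-1})+\theta\sigma_{l-1}^\nu .$$

Summing, and using $\theta\le a/2$ and (11), we obtain

$$\frac a2\sum_{l=0}^m\sigma_l^\nu\le D_j+f(u_m)-f(u_0)\le(C_1+C_2)t^\nu .$$

By (10), $\sigma_l^\nu\ge(t/2)^{\nu-1}\sigma_l$, so $\sum_{l=0}^m\sigma_l\le C_3t$. Thus $\|u_{m+1}-z_j\|\le C_3t$, and in particular $u_{m+1}\in N$. Induction on $m$ proves (12).

*Step 4: no datapoint can block a better step.* By (a), there is $v\in B$ with

$$\|v-z_j\|\le Tt,\qquad f(v)\le f(z_j)-cT^\nu t^\nu. \tag{13}$$

By (7), (11) and the choice of $T$,

$$q_j(v)\le f(z_j)-\tfrac c2T^\nu t^\nu<q_j(x_j).$$

Hence $v\notin V_j$. Let $w$ be a point of $S_j$ nearest to $v$. Then $w\ne z_j$, $\|v-w\|\le Tt$ and $\|w-z_j\|\le2Tt$. So $w\in N$, and $w=x_i$ for some $i$ with $k_0\le i<j$. By (b),

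$$f(w)\le f(z_j)+C_2t^\nu .$$

Suppose that step $i$ failed. Then $f(z_i)\le f(w)$, so (12) gives $\|z_i-z_j\|\le C_3t$. Hence $z_i\in N$ and $r_i=\|w-z_i\|\le Rt$. By (9), (10) and (8),

$$a(t/2)^\nu\le D_i\le\theta(Rt)^\nu=\tfrac a2(t/2)^\nu,$$

which is impossible.

Suppose that step $i$ succeeded, and let $m<j$ be the last iteration with $z_m=w$. Then $x_m=z_{m+1}$ and $f(z_j)\le f(x_m)<f(w)$. By (12), $\|x_m-z_j\|\le C_3t$, so $r_m\le Rt$. Since $S_m\subset S_j$, the choice of $w$ gives $v\in V_m$, and therefore $q_m(x_m)\le q_m(v)$. Using (7) twice,

$$f(z_j)\le f(x_m)\le f(v)+2\theta(Rt)^\nu=f(v)+a(t/2)^\nu .$$

This contradicts (13), because $a<c$ and $T\ge1$. ■

*Theorem 2:* Under Assumptions 1 and 2, either Algorithm 1 stops at a stationary point, or every limit point of $(z_k)$ is stationary. In both cases, these points satisfy $f\le\max\{f_0,f^*\}$.

*Proof:* The bound on $f$ follows from Theorem 1(i). If the algorithm stops, then $z_k$ minimizes $q_k$ on $V_k$, which is a neighborhood of $z_k$ in $B$. By (4), the slope at $z_k$ is zero. If there are infinitely many exploration steps, all limit points are global minimizers by Theorem 1(i).

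Suppose then that all late steps are local, and that a limit point $z^*$ is not stationary. There are $c,\rho>0$ such that the slope exceeds $c$ at all points of $B$ within $2\rho$ of $z^*$.

We verify (a) of Lemma 2 with $\nu=1$ by the usual Ekeland-type argument (cf. [7]). Let $\|z_k-z^*\|\le\rho$ and $0<t\le\rho$. Let $v$ minimize $f(x)+c\|x-z_k\|$ over the compact set $\{x\in B:\|x-z_k\|\le t\}$. If $\|v-z_k\|<t$, the triangle inequality gives $|\nabla f|(v)\le c$, which is excluded. Hence $\|v-z_k\|=t$ and $f(v)+ct\le f(z_k)$.

Condition (b) holds with $C=L$. This contradicts Lemma 2. ■

*Remark 2:* The proofs of Lemma 1, Theorem 1, Lemma 2 and Theorem 2 use only compactness and the triangle inequality. These results therefore hold in any infinite compact metric space.

### C. Convergence to a local minimizer

We now turn to smooth problems and models of the form (5). We suppose that, for some $K>0$,

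$$\begin{gathered}\text{both } f(x)\text{ and }q_k(x)\text{ differ from } f(z_k)+\nabla f(z_k)^T(x-z_k)\\ \text{by at most }K\|x-z_k\|^2,\ \text{ for all }k\text{ and all }x\in B.\end{gathered} \tag{14}$$

This holds if $\nabla f$ is Lipschitz near $B$ and the $H_k$ are bounded.

*Lemma 3:* Assume (14). Let $F$ be an affine subspace containing $z_k$, and let $g$ be the component of $\nabla f(z_k)$ parallel to $F$. Let $0<\tau\le1/(2K)$ and $v=z_k-\tau g$. Suppose that every point of $S_k$ within $2\tau\|g\|$ of $z_k$ lies in $F$. Then no point of $S_k$ is closer to $v$ than $z_k$ is. If also $v\in B$ and $x_k\in F$, then

$$D_k\ge\tau\|g\|^2/2,\qquad\|x_k-z_k\|\ge\tau\|g\|/3 .$$

*Proof:* A closer point $w\in S_k$ would be within $2\tau\|g\|$ of $z_k$, and hence in $F$. Then

$$f(w)-f(z_k)\le g^T(w-z_k)+\frac{\|w-z_k\|^2}{2\tau}=\frac{\|w-v\|^2-\|z_k-v\|^2}{2\tau}<0,$$

contrary to the choice of $z_k$.

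If $v\in B$, it follows that $v\in V_k$, so

$$D_k\ge\tau\|g\|^2-K\tau^2\|g\|^2\ge\tau\|g\|^2/2 .$$

With $r=\|x_k-z_k\|$, we also have $D_k\le\|g\|r+r^2/(2\tau)$. The two bounds give $r\ge(\sqrt2-1)\tau\|g\|$. ■

*Theorem 3:* Let $f$ be $C^2$ near $B$, and use (5) with $H_k=\nabla^2f(z_k)$. Suppose that Algorithm 1 does not stop and takes finitely many exploration steps. Let $z^*$ be a limit point of $(z_k)$ of one of the following two kinds.

(i) $z^*$ is interior to $B$. In this case set $F=\mathbb R^n$.

(ii) $B$ is a box, $z_k\to z^*$, and $\partial_if(z^*)\ne0$ for every coordinate $i$ that is at a bound at $z^*$. In this case let $F$ be the affine subspace obtained by fixing those coordinates.

Then the Hessian of $f|_F$ at $z^*$ is positive semidefinite. If it is positive definite, then $z_k\to z^*$, and all late steps are successful full Newton steps for $f|_F$. The convergence is then Q-superlinear, and Q-quadratic if $\nabla^2f$ is Lipschitz.

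*Proof:* The models are accurate to order $2$ and satisfy (14). By Theorem 2, $z^*$ is stationary, so the gradient of $f|_F$ vanishes there.

*Step 1: in case (ii), all late steps lie in $F$.* Write $x^i$ for the $i$th coordinate of $x$. After translations and reflections, the bounds active at $z^*$ are $x^i\ge0$ for $i\in A$, and $\partial_if(z^*)>0$ for these $i$. For large $k$ and $i\in A$, we then have $\partial_iq_k>0$ on the ball of radius $r_k$ about $z_k$. Let

$$I_k=\{i\in A:z_k^i=0\}.$$

Suppose that $i\in I_k$ and $x_k^i>0$. Setting this coordinate of $x=x_k$ to zero lowers $q_k$. It also increases $\|x-w\|^2-\|x-z_k\|^2$ by $2x_k^iw^i\ge0$ for each $w\in S_k$, so the new point lies in $V_k$. This contradicts (2).

Hence $x_k^i=0$ for all $i\in I_k$, and $I_k$ is eventually nondecreasing. It therefore equals a fixed set $I$ for large $k$. All but finitely many datapoints lie in

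$$F_I=\{x:x^i=0\text{ for }i\in I\}.$$

Suppose that $I\ne A$. Then $z_k\ne z^*$ for large $k$, so infinitely many steps succeed. At a late successful step, the bounds active at $x_k=z_{k+1}$ are exactly those in $I$. The component $g$ of $\nabla f(z_k)$ parallel to $F_I$ is bounded and bounded away from zero.

The datapoints outside $F_I$ stay a positive distance from $z^*$. So the first part of Lemma 3 applies to $F_I$, with one fixed small $\tau$, for all large $k$. The Voronoi inequalities define a convex set and $v\in F_I$, so $x_k+\lambda(v-x_k)\in V_k$ for small $\lambda>0$. However, since $r_k\to0$,

$$\nabla q_k(x_k)^T(v-x_k)=-\tau\|g\|^2+o(1)<0,$$

which contradicts (2). Thus $I=A$.

*Step 2: no negative curvature.* In both cases there is now a ball about $z^*$ within which $F$ is contained in $B$ and all datapoints lie in $F$. Let $g_k$ be the component of $\nabla f(z_k)$ parallel to $F$. When $k$ is large and $z_k$ is close to $z^*$, both $g_k$ and $r_k$ are small. Lemma 3 with $\tau=1/(2K)$ then gives

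$$D_k\ge\frac{\|g_k\|^2}{4K},\qquad\|g_k\|\le6Kr_k. \tag{15}$$

For a datapoint $w$ in the ball, with $d=\|w-z_k\|$, it follows that

$$|f(w)-f(z_k)|\le6Kr_kd+Kd^2\le3K(r_k+d)^2 .$$

This is condition (b) of Lemma 2 with $\nu=2$.

If the Hessian of $f|_F$ at $z^*$ has a negative eigenvalue, there are $c>0$ and a unit vector $e$ parallel to $F$ with $e^T\nabla^2f\,e\le-2c$ near $z^*$. For $z_k$ near $z^*$ and small $t$, the mean of the two values $f(z_k\pm te)$ is then at most $f(z_k)-ct^2$. This is condition (a), contradicting Lemma 2.

*Step 3: Newton steps.* Suppose that the Hessian of $f|_F$ is at least $\mu>0$ near $z^*$. In case (i), $z^*$ is then an isolated stationary point. The set of limit points is connected, because $\|z_{k+1}-z_k\|\to0$, so Theorem 2 gives $z_k\to z^*$. In case (ii) this convergence is assumed. Put $e_k=\|z_k-z^*\|$.

From $q_k(x_k)\le f(z_k)$ we obtain $r_k\le2\|g_k\|/\mu=O(e_k)$. By (15), for large $k$,

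$$D_k\ge\frac{\mu^2r_k^2}{16K}>\omega(r_k)r_k^2,$$

so all late steps succeed. In particular, $z^*$ is not a datapoint. The distance from $z^*$ to $S_k$ is thus positive and tends to zero. Hence, for infinitely many $k$, the newest point $z_k$ is the point of $S_k$ nearest to $z^*$.

For any large $k$ with this property, $z^*\in V_k$, so $q_k(x_k)\le q_k(z^*)$. Therefore

$$\tfrac\mu2e_{k+1}^2\le f(z_{k+1})-f(z^*)\le\omega(r_k)r_k^2+\omega(e_k)e_k^2=o(e_k^2).$$

So $z_{k+1}$ is again the nearest datapoint to $z^*$. By induction, the property holds for all large $k$, and $e_{k+1}=o(e_k)$.

The Newton point for $f|_F$ from $z_k$ lies within $o(e_k)$ of $z^*$. All points of $S_k$ other than $z_k$ are at distance at least $e_{k-1}$ from $z^*$. Hence the Newton point lies in $V_k$ for large $k$. It is the unique minimizer of $q_k$ on $F$, and $x_k\in F$, so it equals $x_k$. The stated rates are those of Newton's method. ■

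If exploration never ends, all limit points are global minimizers. The second-order necessary condition at interior limit points therefore holds in that case too.

Call a KKT point of a box-constrained problem *nondegenerate* if the partial derivatives at its active bounds are nonzero and the Hessian in the free variables is nonsingular.

*Corollary 1:* Let $B$ be a box, let $f$ be $C^2$ near $B$ with only nondegenerate KKT points, and let $f_0>f^*$. Use (5) with $H_k=\nabla^2f(z_k)$. Then Algorithm 1 stops at, or converges Q-superlinearly to, a strict local minimizer with $f\le f_0$.

*Proof:* If the algorithm stops, $z_k$ is a local minimizer of $q_k$ on $B$. It is thus a KKT point with positive semidefinite Hessian in the free variables, and $f(z_k)\le f_0$.

Otherwise, exploration ends by Theorem 1(i). Nondegenerate KKT points are isolated and the set of limit points is connected. By Theorem 2, $z_k$ therefore converges to a KKT point with $f\le f_0$, and Theorem 3(ii) applies.

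In both cases, nondegeneracy makes the semidefinite Hessian definite. The second-order sufficient conditions then hold. ■

Lemma 3 also bounds the number of local steps with a large gradient away from the boundary.

*Proposition 1:* Assume (14). The number of local steps at which $\|\nabla f(z_k)\|\ge\varepsilon$ and $B$ contains the ball of radius $\varepsilon/(2K)$ about $z_k$ is at most

$$P\big(B,\varepsilon/(6K)\big)=O(\varepsilon^{-n}).$$

If $q_k\ge f$ on $B$ for all $k$, this number is also at most $4K(f(z_0)-f^*)/\varepsilon^2$.

*Proof:* Apply Lemma 3 with $F=\mathbb R^n$ and $\tau\|g\|=\varepsilon/(2K)$. Each such step has $r_k\ge\varepsilon/(6K)$, which gives the first bound. It also has $D_k\ge\varepsilon^2/(4K)$, and when $q_k\ge f$ the actual decrease is at least $D_k$. ■

## V. Results

We illustrate the analysis with three examples that can be checked by hand.

*Example 1 (a blocked cell).* Let $B=[0,1]^2$, $f(x)=2x^2-x^1$ with superscripts denoting coordinates, and $q_k=f$. Take $S_k=\{(0,0),(\delta,\delta)\}$ with $0<\delta<1$. The incumbent is the origin, where the slope is $1$. Its cell is $\{x\in B:x^1+x^2\le\delta\}$, so $D_k=\delta$ can be arbitrarily small. Thus no estimate at a single iteration can replace Lemma 2.

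*Example 2 (the grid prevents superlinear convergence).* Let $B=[0,1]$, $f(x)=(x-1/3)^2$, $q_k=f$, $f_0=0$ and $\eta<1$. The incumbent is always the datapoint nearest to $1/3$, so $x_k=1/3$. Algorithm 1 evaluates this point and stops.

The scheme of [1] instead rounds $x_k$ to a grid of spacing $2^{-\ell}$, where the nearest point has error exactly $2^{-\ell}/3$. Each further level requires a new evaluation. The convergence is therefore only linear, even with an exact model.

*Example 3 (the order $\varepsilon^{-n}$ is attained).* Let $B=[0,1]^n$ and $h=1/m$ with an integer $m\ge3$. Order the interior points of the lattice $h\mathbb Z^n$ along a back-and-forth path $b_0,\dots,b_M$ with steps of length $h$, so that $M=(m-1)^n-1$. Put $d_k=b_{k+1}-b_k$ for $k<M$, and $d_M=0$. Let $\phi$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $1/3$. Define

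$$f(x)=-\sum_{k=0}^M\phi\Big(\frac{x-b_k}h\Big)\Big[\frac{kh^2}M+d_k^T(x-b_k)\Big].$$

The supports are disjoint, and $\nabla^2f$ is bounded independently of $m$. Also $f(b_k)=-kh^2/M$ and $\nabla f(b_k)=-d_k$.

Take $S_0=\{b_0\}$, $f_0=0$ and $H_k=I$. At $z_k=b_k$ with $k<M$, the unconstrained minimizer of $q_k$ is $b_{k+1}$. This point lies in $V_k$ and has a smaller value. The algorithm thus takes $M$ local steps with gradient norm $\varepsilon=h$, and the first bound of Proposition 1 has the exact order. When $m$ is a power of two, the scheme of [1] with $H_k=I$ and grid spacing $h$ takes the same steps.

## VI. Conclusions

This paper has analyzed a grid-free form of the hybrid scheme of [1], in which every second exploration step is a farthest-point step. It strengthens the convergence theory of [1] in three main ways.

- Stationarity holds at all limit points, rather than along the mesh refinement subsequence.
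- A compact set, a Lipschitz objective and uniformly first-order accurate models suffice. The box, the grid, the second-derivative bounds and the hypotheses on the interpolant are not needed.
- With exact Hessians, and under the hypotheses of Corollary 1, the limit is a strict local minimizer and is reached superlinearly or in finitely many steps.

Several limitations remain. Problem (2) is solved exactly, and the second-order result at the boundary is proved only for boxes, under the hypotheses of Theorem 3(ii). At points where $B$ is not Clarke regular, Definition 2 is weaker than the Bouligand stationarity that projected gradient descent with an Armijo test attains for $C^1$ objectives [17]. Finally, Example 3 shows that, for general models, the local phase has no worst-case bound that is polynomial in both $n$ and $1/\varepsilon$.

## References

[1] Alimo, S. R., Beyhaghi, P., & Bewley, T. R. (2017). Optimization combining derivative-free global exploration with derivative-based local refinement. 56th IEEE Conference on Decision and Control.

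[2] Conn, A. R., Gould, N. I. M., & Toint, Ph. L. (2000). Trust-Region Methods. SIAM.

[3] Manns, P. (2024). Convergence of trust-region algorithms in metric spaces. arXiv:2412.11991.

[4] Yuan, Y. (1998). An example of non-convergence of trust region algorithms. In Advances in Nonlinear Programming. Kluwer.

[5] Rieussec, J., & Bastin, F. (2026). Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202.

[6] Audet, C. (2004). Convergence results for generalized pattern search algorithms are tight. Optimization and Engineering, 5.

[7] Drusvyatskiy, D., Ioffe, A. D., & Lewis, A. S. (2016). Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. arXiv:1610.03446.

[8] Beyhaghi, P., Cavaglieri, D., & Bewley, T. (2016). Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints. Journal of Global Optimization, 66.

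[9] Diouane, Y., Picheny, V., Le Riche, R., & Scotto Di Perrotolo, A. (2021). TREGO: a trust-region framework for efficient global optimization. arXiv:2101.06808.

[10] Van Dieren, E., Vanzan, T., & Nobile, F. (2026). LAGO: a local-global optimization framework combining trust region methods and Bayesian optimization. arXiv:2603.02970.

[11] Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. Journal of Machine Learning Research, 12.

[12] Rockafellar, R. T., & Wets, R. J.-B. (1998). Variational Analysis. Springer.

[13] Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. Advances in Neural Information Processing Systems, 24.

[14] Bachoc, F., Cesari, T. R., & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

[15] Nemirovsky, A. S., & Yudin, D. B. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley.

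[16] Poláčik, P., Quittner, P., & Souplet, P. (2007). Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Mathematical Journal, 139.

[17] Olikier, G., & Waldspurger, I. (2024). Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.
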